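# A short convergence proof for an interior penalty method for a finite-dimensional nonlinear double obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite-dimensional double obstacle problem with strictly separated obstacles and a strongly monotone, continuously differentiable mapping. Wang proved that an interior penalty method with parameter $\mu$ approximates both the solution and its multiplier with error $\mathcal{O}(\mu^{1/2})$. We give a short, self-contained proof of this theorem. Adding the two complementarity equations in each coordinate expresses the multiplier as a continuously differentiable function of the primal variable and $\mu$, including at $\mu=0$. The multiplier estimate then follows in one line, with no classification of the constraints into active and inactive ones. The constant is explicit, and the estimate holds on every bounded interval $0<\mu\le\mu_0$. We also prove unique solvability without degree theory.

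*Keywords:* Double obstacle problem, nonlinear complementarity problem, interior penalty method, multiplier expression, rate of convergence.

## 1. Introduction

Models in mechanics, control and finance often require an unknown function to stay between two given obstacles. After discretization, and a translation that moves the upper obstacle to zero, they lead to the following Nonlinear Complementarity Problem (NCP). Inequalities between vectors are understood componentwise.

**Problem 1.1.** *Given $f:\mathbb{R}^n\to\mathbb{R}^n$ and $b\in\mathbb{R}^n$ with $b<0$, find $x,y\in\mathbb{R}^n$ satisfying*

$$f(x)+y\le 0,\qquad x\le 0,\qquad x^\top(f(x)+y)=0, \tag{1}$$

$$b-x\le 0,\qquad y\le 0,\qquad y^\top(b-x)=0. \tag{2}$$

Here $y$ is the multiplier for the lower obstacle, and $f$ need not be a gradient.

Power penalty methods for such problems are studied in [8, 11]. Wang [7] introduced an interior penalty method, whose solutions $(x_\mu,y_\mu)$ are strictly feasible. The main result there, [7, Theorem 3.3], is that $(x_\mu,y_\mu)$ converges at the rate $\mathcal{O}(\mu^{1/2})$ when $f$ is strongly monotone and continuously differentiable. The estimate for $x_\mu$ is a standard monotonicity argument; a recent version for the Signorini problem is [2, Lemma 5.3]. Most of the proof in [7] concerns $y_\mu$. It divides the indices into three classes, according to whether the upper constraint is active and whether $|x_{\mu,i}|$ exceeds a small threshold, and estimates each class separately.

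The points $(x_\mu,y_\mu)$ form the central path of a monotone NCP, and the existence and limiting behaviour of such paths are treated in [1, 3]. Square-root behaviour is also known in neighbouring settings. For solvable monotone linear problems, Stoer and Wechs [6] prove that the path is analytic in $\sqrt\mu$ at zero. For nonlinear programs, local distance estimates without strict complementarity are obtained from second-order conditions and constraint qualifications in [9, 10]. We use none of these results.

In this work we replace the analysis of $y_\mu$ by the identity

$$x_if_i(x)+b_iy_i=2\mu,\qquad i=1,\dots,n. \tag{3}$$

It holds for the penalty solution and, with $\mu=0$, for the exact solution, whichever constraints are active. The identity has two precedents. Its sum over $i$ occurs in the proof of [7, Lemma 2.2], where it shows that $y_\mu$ is bounded. For $\mu=0$, it is a multiplier expression of the kind that Nie [4, Sections 3 and 4] uses in polynomial optimization. Our contribution is the observation that (3), left unsummed and applied to both solutions, gives the multiplier error estimate at once. No index partition, threshold, error bound theorem or smallness condition on $\mu$ is needed.

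Section 2 derives (3) and shows that the penalty equation is uniquely solvable. Section 3 proves the convergence theorem. Section 4 gives an example in which the exponent $1/2$ is attained.

## 2. The interior penalty method

We keep the notation of [7] and put

$$z=\begin{pmatrix}x\\ y\end{pmatrix},\qquad w(z)=\begin{pmatrix}f(x)+y\\ b-x\end{pmatrix}. \tag{4}$$

A sum of non-negative products vanishes only if every product does. Hence Problem 1.1 takes the following form.

**Problem 2.1.** *Find $z\in\mathbb{R}^{2n}$ with $z\le0$, $w(z)\le 0$ and $z_jw_j(z)=0$ for $j=1,\dots,2n$.*

For a scalar $s$ and a vector $v$, let $s./v$ be the vector with entries $s/v_i$. Given $\mu>0$, the method of [7] seeks $z_\mu=(x_\mu^\top,y_\mu^\top)^\top$ with

$$w(z_\mu)-\mu./z_\mu=0,\qquad z_\mu<0. \tag{5}$$

Both problems are instances of the single system

$$z\le 0,\qquad w(z)\le 0,\qquad z_jw_j(z)=\mu\quad (j=1,\dots,2n). \tag{6}$$

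For $\mu=0$ this is Problem 2.1. For $\mu>0$ no $z_j$ can vanish, and (6) is equivalent to (5).

Our hypotheses are those of [7], with $\|\cdot\|_2$ the Euclidean norm.

**A1.** For some $\alpha>0$ and all $u,v\in\mathbb{R}^n$,

$$(u-v)^\top(f(u)-f(v))\ge\alpha\|u-v\|_2^2. \tag{7}$$

**A2.** The mapping $f$ is of class $C^1$.

Let $B=\{x\in\mathbb{R}^n:b\le x\le0\}$, and define $g:\mathbb{R}^n\to\mathbb{R}^n$ by

$$g_i(x)=-x_if_i(x)/b_i,\qquad i=1,\dots,n.$$

Under A2, $g$ is of class $C^1$. It is therefore Lipschitz on the compact convex set $B$, with constant $L=\max_{x\in B}\|\nabla g(x)\|_2$, where $\nabla g$ is the Jacobian matrix.

**Lemma 2.2.** *If $\mu\ge0$ and $z$ satisfies (6), then $x\in B$ and*

$$y=g(x)+2\mu./b. \tag{8}$$

*Proof.* The inequalities in (6) include $x\le0$ and $b-x\le0$, so $x\in B$. Equations $i$ and $n+i$ of (6) are

$$x_i(f_i(x)+y_i)=\mu,\qquad y_i(b_i-x_i)=\mu.$$

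Their sum is (3), and solving (3) for $y_i$ gives (8). □

This lemma is the only preparation needed for the error estimate. For completeness, we also show that the solutions being compared exist. The next theorem is [7, Theorem 2.3], whose existence part is proved there by a degree argument. We minimize the residual instead, as in a classical proof of the inverse function theorem [5, Chapter 2].

**Theorem 2.3.** *Under A1 and A2, (5) has exactly one solution for each $\mu>0$.*

*Proof.* Eliminating $y$, we see that $z$ solves (5) if and only if $x$ lies in the interior $\mathring B$ of $B$, $y=\mu./(b-x)$, and

$$F(x):=f(x)-\mu./x-\mu./(x-b)=0.$$

The function $t\mapsto-1/t-1/(t-b_i)$ is increasing on $(b_i,0)$, so $F$ satisfies (7) on $\mathring B$. Thus $F$ has at most one zero. Taking difference quotients also gives $v^\top\nabla F(x)v\ge\alpha\|v\|_2^2$ for all $x\in\mathring B$ and $v\in\mathbb{R}^n$.

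Since $f$ is bounded on $B$, we have $\|F(x)\|_2\to\infty$ as $x$ approaches $\partial B$. Hence $\frac12\|F\|_2^2$ attains its minimum at some $\bar x\in\mathring B$. Its derivative there in the direction $v=F(\bar x)$ vanishes, so

$$0=v^\top\nabla F(\bar x)v\ge\alpha\|v\|_2^2.$$

Therefore $F(\bar x)=0$. □

## 3. Convergence

We begin with a qualitative statement, which supplies an exact solution.

**Theorem 3.1.** *Under A1 and A2, every sequence of positive numbers $\mu_k\to0$ has a subsequence along which $z_{\mu_k}$ converges to a solution of Problem 2.1.*

*Proof.* As $B$ is compact, $x_{\mu_k}\to x^*$ along a subsequence. By (8), $y_{\mu_k}\to g(x^*)$ along the same subsequence. Since $w$ is continuous, we may pass to the limit in (6). □

In [7], the rate of convergence is stated in terms of a variational inequality.

**Problem 3.2.** *Find $z^*\le0$ in $\mathbb{R}^{2n}$ such that $(z-z^*)^\top w(z^*)\ge0$ whenever $z\le0$.*

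It is a standard fact that Problems 2.1 and 3.2 have the same solutions. Indeed, let $z^*$ solve Problem 3.2. Testing with $z=z^*-e_j$, where $e_j$ is the $j$th unit vector, gives $w_j(z^*)\le0$. Testing with $z=0$ then forces all the non-negative products $z_j^*w_j(z^*)$ to vanish. Conversely, if $z^*$ solves Problem 2.1, then $(z-z^*)^\top w(z^*)=z^\top w(z^*)\ge0$ for all $z\le0$.

We can now prove the main theorem.

**Theorem 3.3.** *Assume A1 and A2. Let $z^*=((x^*)^\top,(y^*)^\top)^\top$ solve Problem 3.2, or equivalently Problem 2.1, and let $z_\mu$ solve (5). Then, for any $\mu_0>0$ and all $\mu\in(0,\mu_0]$,*

$$\|z_\mu-z^*\|_2\le C\sqrt\mu,\qquad\text{where}\quad C=(1+L)\sqrt{2n/\alpha}+2\sqrt{\mu_0}\,\|1./b\|_2. \tag{9}$$

*Proof.* By (7), (4) and (6), in that order,

$$\begin{aligned}
\alpha\|x_\mu-x^*\|_2^2&\le(x_\mu-x^*)^\top(f(x_\mu)-f(x^*))\\
&=(z_\mu-z^*)^\top(w(z_\mu)-w(z^*))\\
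&=2n\mu-z_\mu^\top w(z^*)-(z^*)^\top w(z_\mu)\;\le\;2n\mu.
\end{aligned} \tag{10}$$

In the second line, the two terms $\pm(x_\mu-x^*)^\top(y_\mu-y^*)$ cancel. The last inequality holds because $z_\mu$, $z^*$, $w(z_\mu)$ and $w(z^*)$ are all non-positive.

Applying Lemma 2.2 to $z_\mu$, and with parameter $0$ to $z^*$, gives

$$\|y_\mu-y^*\|_2=\|g(x_\mu)-g(x^*)+2\mu./b\|_2\le L\|x_\mu-x^*\|_2+2\mu\|1./b\|_2. \tag{11}$$

Since $\mu\le\sqrt{\mu_0}\sqrt\mu$, (9) follows from (10), (11) and the triangle inequality. □

In particular, every solution of Problem 2.1 equals $\lim_{\mu\to0^+}z_\mu$, so the exact solution is unique. As in [7], the constant $C$ is independent of $\mu$ but depends on $n$ and on the data. Note also that, once $z_\mu$ and $z^*$ are given, the proof needs only that $f$ be strongly monotone and Lipschitz on $B$. In that case $g$ is Lipschitz on $B$ as well, and $L$ is taken to be its Lipschitz constant.

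## 4. An example

Take $n=1$, $b=-1$ and $f(x)=x$. Then A1 and A2 hold, and $z^*=0$. The second equation of (5) gives $y_\mu=-\mu/(1+x_\mu)$, while (3) reads $x_\mu^2-y_\mu=2\mu$. Since $x_\mu\to0$ by (10),

$$\frac{x_\mu^2}{\mu}=2-\frac1{1+x_\mu}\to1\qquad\text{as }\mu\to0^+.$$

Hence the exponent $1/2$ in (9) cannot be increased under A1 and A2 alone.

## 5. Conclusions

For a strongly monotone $C^1$ mapping and strictly separated obstacles, we have given an elementary proof of Wang's $\mathcal{O}(\mu^{1/2})$ estimate for both the solution and the multiplier. The proof consists of the usual monotonicity inequality (10) and the formula (8), which transfers the primal estimate to the multiplier. It gives an explicit constant on every bounded interval of penalty parameters.
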